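# Discovering Valuable Items with One Scalar Martingale

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imagine picking items from a large pool, never the same one twice, and seeing only a noisy value after each pick. Why should an optimistic rule collect nearly as much value as someone who knew every value in advance? Vanchinathan, Marfurt, Robelin, Kossmann and Krause proved such a guarantee for their algorithm GP-Select, using the confidence theorem for Gaussian process bandits. We give a short, self-contained proof with the same parameters and constants. We add the information not yet collected to the squared estimation error and take a square root. Expanding one square shows that this quantity never exceeds its initial value plus a single real-valued martingale. The Azuma–Hoeffding inequality, applied once, then validates every confidence interval in every round.

## 1. INTRODUCTION

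Consider a laboratory that can test only $B$ of its $n$ candidate compounds and wants the tested ones to be as potent as possible. Similar compounds behave similarly, so each test says something about the others. Vanchinathan et al. [16] call this problem *Adaptive Valuable Item Discovery* (AVID). Their algorithm, GP-Select, fits a Gaussian process (GP) and always takes the unused item with the largest upper confidence bound. Their main theorem bounds its regret in terms of a log-determinant $C_{\mathbf K}$ of the kernel matrix.

Once the confidence intervals are known to be valid, the regret bound takes a few lines. But why are they valid, when each pick depends on all the earlier noise? The proof in [16] imports the answer from Srinivas et al. [15], who combine a truncated martingale, Freedman's inequality, a union bound over time and an induction. Later confidence bounds have cleaner proofs. They integrate a family of supermartingales against a Gaussian measure [1, 5, 17], or apply Pinelis's inequality for random vectors [10].

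We show that none of these tools is needed. The estimation error after $t$ rounds is governed by one norm $\|h_t\|_t$, and the information collected by a log-determinant $\log|A_t|$. Since no item is repeated, the latter ends at exactly $2C_{\mathbf K}$, whatever the order of the picks. We track

$$Y_t=\sqrt{\|h_t\|_t^2+2C_{\mathbf K}-\log|A_t|}.$$

An observation adds a linear and a quadratic noise term to $\|h_t\|_t^2$. The growth of $\log|A_t|$ pays for the quadratic term. The square root makes the bound on the linear term independent of the current error, which removes the need for truncation and induction. What remains is a scalar martingale whose squared increments sum to at most $2C_{\mathbf K}$.

The form of this potential comes from online linear games [2]. Section 5 credits the other ingredients and compares the argument with earlier proofs.

## 2. AVID: PRELIMINARIES

The items form a set $\mathbf V=\{1,\dots,n\}$ with an unknown utility $f:\mathbf V\to\mathbb R_{\ge0}$. A subset $S$ is worth $F(S)=\sum_{v\in S}f(v)$. In round $t$ we choose a new item $v_t$ and observe $y_t=f(v_t)+\epsilon_t$. With $S_t=\{v_1,\dots,v_t\}$, the regret at an integer budget $B$ is

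$$R_B=F(S_B^*)-F(S_B),\qquad S_B^*\in\operatorname*{argmax}_{|S|\le B}F(S).$$

The selection rules below do not depend on $B$, so we let them run for all $n$ rounds. For $B>n$ we set $S_B=\mathbf V$, and there is nothing to prove.

**Regularity Assumptions.** Let $\kappa$ be a kernel on $\mathbf V$ with positive semidefinite, possibly singular, Gram matrix $\mathbf K$. We assume that $f$ lies in its reproducing kernel Hilbert space with $\|f\|_\kappa^2\le R$. On a finite set, this means that

$$f=\mathbf K\alpha\quad\text{for some }\alpha\in\mathbb R^n\text{ with }\alpha^T\mathbf K\alpha\le R.$$

We use the normalization $\kappa(v,v)\le1$. It is explicit in [15] and tacit in [16], and Section 3 shows that the theorem is false without it.

Let $\mathcal F_{t-1}$ be the history just before $y_t$ is revealed, including the choice of $v_t$. For a constant $\hat\sigma>0$, the noise satisfies

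$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad |\epsilon_t|\le\hat\sigma\quad\text{almost surely.}$$

**GP Predictions.** A zero-mean GP prior with covariance $\kappa$ and noise model $N(0,\hat\sigma^2)$ has posterior mean and variance

$$
\begin{aligned}
\mu_t(v)&=\mathbf k_t(v)^T(\mathbf K_t+\hat\sigma^2I)^{-1}\mathbf y_t,\\
\sigma_t^2(v)&=\kappa(v,v)-\mathbf k_t(v)^T(\mathbf K_t+\hat\sigma^2I)^{-1}\mathbf k_t(v).
\end{aligned}\tag{1}
$$

Here $\mathbf k_t(v)=(\kappa(v_s,v))_{s\le t}$, $\mathbf K_t=(\kappa(v_r,v_s))_{r,s\le t}$ and $\mathbf y_t=(y_s)_{s\le t}$. These formulas only define the algorithm. Neither $f$ nor the noise is assumed Gaussian.

## 3. THE UNIFORM COST CASE

In round $t$, GP-Select [16] evaluates (1) and chooses

$$v_t\in\operatorname*{argmax}_{v\notin S_{t-1}}U_t(v),\qquad U_t(v)=\mu_{t-1}(v)+\beta_t^{1/2}\sigma_{t-1}(v).\tag{2}$$

**Regret bounds.** Writing $|A|$ for the determinant of a matrix $A$, put

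$$C_{\mathbf K}=\tfrac12\log|I+\hat\sigma^{-2}\mathbf K|,\qquad C_1=\frac{8}{\log(1+\hat\sigma^{-2})}.$$

**Theorem 1** (Vanchinathan et al. [16, Theorem 1]). *Fix $\delta\in(0,1)$ and make the assumptions of Section 2. With $\beta_t=2R+300\,C_{\mathbf K}\log^3(t/\delta)$, GP-Select satisfies*

$$\Pr\Big\{R_B\le\sqrt{C_1B\beta_BC_{\mathbf K}}\quad\forall B\ge1\Big\}\ge1-\delta.$$

The Appendix contains the complete proof, including the one tail inequality it uses.

**Interpretation of the Theorem.** For fixed $\hat\sigma$, and up to logarithmic factors, the regret is of order $\sqrt B\,(\sqrt{RC_{\mathbf K}}+C_{\mathbf K})$. Our proof leaves room to spare. It applies unchanged to the constant schedule

$$\beta_t\equiv\bar\beta:=2R+4C_{\mathbf K}+8C_{\mathbf K}\log(1/\delta),\tag{3}$$

for which the bound contains no logarithm of $B$.

The normalization of $\kappa$ enters only in the last step. If instead $\kappa(v,v)\le m$, that step gives the theorem with $C_1=8m/\log(1+m\hat\sigma^{-2})$. Some such change is unavoidable. Take $\hat\sigma=R=1$, $\mathbf K=\operatorname{diag}(2m,m)$ and $f=(0,\sqrt m)$. Rule (2) starts with the first item, so $R_1=\sqrt m$, while the unmodified bound is $O(\log m)$ for fixed $\delta$.

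## 4. SELECTING DIVERSE SUBSETS

Our confidence argument does not depend on how the next unused item is chosen, so it also covers the variant in [16] that rewards diversity. Let $D$ be a known nonnegative, monotone, submodular set function, and write $\Delta_D(v\mid S)=D(S\cup\{v\})-D(S)$. For $\lambda\in[0,1]$, the objective and the selection rule become

$$F(S)=(1-\lambda)\sum_{v\in S}f(v)+\lambda D(S),$$

$$v_t\in\operatorname*{argmax}_{v\notin S_{t-1}}\big[(1-\lambda)U_t(v)+\lambda\Delta_D(v\mid S_{t-1})\big].\tag{4}$$

**Theorem 2** ([16, Theorem 2]). *With the assumptions and parameters of Theorem 1, rule (4) satisfies the same bound for $R_B=(1-1/e)F(S_B^*)-F(S_B)$.*

The short deduction is at the end of the Appendix. We do not treat the further extension in [16] to non-uniform costs.

## 5. RELATED WORK

**Error recursions** underlie the original confidence theorem of Srinivas et al. [15], which follows Dani et al. [7]. Zhou et al. [18] use the same method. These proofs expand the squared error round by round, as we do. Their martingale increments scale with the very error being bounded, so they truncate the martingale, apply Freedman's inequality at each time, and remove the truncation by induction. Lemma 1 replaces these steps.

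**Mixtures of supermartingales** give the standard modern confidence bound. See Abbasi-Yadkori et al. [1] and, for kernels, [5, 8, 17]. Janz [9] proves Bennett analogues. In our notation the usual radius is $\sqrt R+\sqrt{\log|A_t|+2\log(1/\delta)}$. It is sharper than ours when $C_{\mathbf K}$ is large, and it allows unbounded sub-Gaussian noise. However, its square is always at least $2\log(1/\delta)$, whereas the prescribed $\beta_t$ tends to zero with $R$ and $C_{\mathbf K}$. A proof of the full Theorem 1 along these lines therefore needs both the Gaussian integration and a further argument for small $C_{\mathbf K}$. Ours needs neither.

**Vector martingale inequalities** are the basis of the closest earlier confidence proof, by Martinez-Taboada et al. [10]. They use two facts that we also use: the norms shrink predictably, and the squared step lengths are controlled by a log-determinant. They then invoke Pinelis's inequality [12] for the expected hyperbolic cosine of the norm of a random vector. This yields variance-sensitive bounds, which we do not obtain. For Theorem 1, the inequality $2a(b-a)\le b^2-a^2$ can take the place of Pinelis's.

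**Pathwise inequalities** are a known route to martingale tail bounds. Rakhlin and Sridharan [13] combine deterministic regret bounds with scalar concentration, and Cutkosky and Mehta [6] use a related reduction to one dimension. Chen et al. [4] derive self-normalized bounds from the regret of an online regression algorithm. For a fixed Euclidean norm, the square root of a squared norm plus the remaining squared step lengths appears in the minimax strategy of Abernethy et al. [2]. Our contribution is to use this potential with the changing posterior norm and the remaining log-determinant. No auxiliary algorithm or regret theorem is then required.

**The remaining steps** are standard, and we reprove them for completeness. The coordinates are the weight-space view of GP regression [14]. The sum of variances is bounded as in [15], and the comparison with the $t$-th best item is from [16]. Theorem 2 uses the greedy analysis of Nemhauser et al. [11], as it does in [16].

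## 6. CONCLUSIONS

We proved the main regret bound for GP-Select from elementary linear algebra, one deterministic inequality and one application of the scalar Azuma–Hoeffding bound. The argument treats all values of $R$, $C_{\mathbf K}$ and $\delta$ together and allows singular kernels. It also shows that a constant exploration parameter suffices.

## Appendix

**Proof of Theorem 1:**

*Coordinates.* Let $\phi_v$ be column $v$ of $\mathbf K^{1/2}$, and let $\theta=\mathbf K^{1/2}\alpha$. Then $\kappa(u,v)=\phi_u^T\phi_v$, $f(v)=\phi_v^T\theta$ and $\theta^T\theta\le R$. Put

$$x_t=\frac{\phi_{v_t}}{\hat\sigma},\qquad \eta_t=\frac{\epsilon_t}{\hat\sigma}\in[-1,1],\qquad A_t=I+\sum_{s\le t}x_sx_s^T,\qquad h_t=\theta-\sum_{s\le t}\eta_sx_s.$$

Write $\langle p,q\rangle_t=p^TA_t^{-1}q$, with norm $\|\cdot\|_t$. Since $A_t\succeq A_{t-1}$, we have $\|p\|_t\le\|p\|_{t-1}$.

The matrix $X=[x_1,\dots,x_t]$ satisfies $A_tX=X(I+X^TX)$, so $X(I+X^TX)^{-1}=A_t^{-1}X$. Also $X\mathbf y_t/\hat\sigma=\sum_{s\le t}x_s(x_s^T\theta+\eta_s)=A_t\theta-h_t$. Hence (1) becomes

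$$\mu_t(v)=\phi_v^TA_t^{-1}X\mathbf y_t/\hat\sigma=f(v)-\langle\phi_v,h_t\rangle_t,\qquad \sigma_t^2(v)=\phi_v^T(I-A_t^{-1}XX^T)\phi_v=\|\phi_v\|_t^2.$$

By Cauchy–Schwarz,

$$|f(v)-\mu_t(v)|\le\|h_t\|_t\,\sigma_t(v)\qquad\text{for every }v.\tag{5}$$

Let $g_t=\log|A_t|-\log|A_{t-1}|$. The identity $|A\pm xx^T|=|A|(1\pm x^TA^{-1}x)$, applied to $A_{t-1}+x_tx_t^T$ and to $A_t-x_tx_t^T$, gives the first two relations in

$$g_t=\log\big(1+\hat\sigma^{-2}\sigma_{t-1}^2(v_t)\big),\qquad \|x_t\|_t^2=1-e^{-g_t}\le g_t,\qquad \sum_{t=1}^ng_t=2C_{\mathbf K}.\tag{6}$$

The third holds because each item is chosen exactly once, so that $A_n=I+\hat\sigma^{-2}\mathbf K$.

*The potential.* By (6), $\log|A_t|\le2C_{\mathbf K}$. We may therefore define

$$Y_t=\sqrt{\|h_t\|_t^2+2C_{\mathbf K}-\log|A_t|}\ \ge\ \|h_t\|_t,\qquad b_t=-\frac{\langle h_{t-1},x_t\rangle_t}{Y_{t-1}}.$$

If $Y_{t-1}=0$, then $h_{t-1}=0$ and we set $b_t=0$. Since $x_t$ and $A_t$ depend only on $v_1,\dots,v_t$, the coefficient $b_t$ is $\mathcal F_{t-1}$-measurable. The following deterministic lemma is the heart of the proof.

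**Lemma 1.** *For $1\le t\le n$, we have $b_t^2\le g_t$ and $Y_t\le Y_{t-1}+b_t\eta_t$.*

**Proof:** We have $\|h_{t-1}\|_t\le\|h_{t-1}\|_{t-1}\le Y_{t-1}$, so Cauchy–Schwarz gives $b_t^2\le\|x_t\|_t^2\le g_t$. Expanding $h_t=h_{t-1}-\eta_tx_t$,

$$\|h_t\|_t^2=\|h_{t-1}\|_t^2+2Y_{t-1}b_t\eta_t+\eta_t^2\|x_t\|_t^2\ \le\ \|h_{t-1}\|_{t-1}^2+2Y_{t-1}b_t\eta_t+g_t.$$

The last term is exactly the increase in $\log|A_t|$. Thus

$$2Y_{t-1}(Y_t-Y_{t-1})\ \le\ Y_t^2-Y_{t-1}^2\ \le\ 2Y_{t-1}b_t\eta_t.$$

If $Y_{t-1}>0$, divide by $2Y_{t-1}$. Otherwise the second inequality forces $Y_t=0$. ∎

Probability enters only through the classical maximal form of the Azuma–Hoeffding inequality (cf. [3]).

**Lemma 2.** *Let $\eta_t\in[-1,1]$ be martingale differences. Let $b_t$ be $\mathcal F_{t-1}$-measurable, with $\sum_{t\le n}b_t^2\le G$ for a constant $G$. With probability at least $1-\delta$, we have $\sum_{s\le t}b_s\eta_s\le\sqrt{2G\log(1/\delta)}$ for all $t\le n$.*

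**Proof:** We may assume $G>0$. Convexity gives $e^{a\eta}\le\cosh a+\eta\sinh a$ for $|\eta|\le1$, and $\cosh a\le e^{a^2/2}$. So for $\xi>0$, the process $\exp\sum_{s\le t}(\xi b_s\eta_s-\xi^2b_s^2/2)$ is a positive supermartingale starting at $1$. Stopping it when it first reaches $1/\delta$ shows that it does so with probability at most $\delta$. Otherwise $\sum_{s\le t}b_s\eta_s\le\log(1/\delta)/\xi+\xi G/2$ for all $t$. Take $\xi=\sqrt{2\log(1/\delta)/G}$. ∎

*Confidence intervals.* Sum Lemma 1 over the rounds and apply Lemma 2 with $G=2C_{\mathbf K}$. With probability at least $1-\delta$, for all $t\le n$,

$$\|h_t\|_t\le Y_0+\sum_{s\le t}b_s\eta_s\le\sqrt{R+2C_{\mathbf K}}+2\sqrt{C_{\mathbf K}\log(1/\delta)}\le\bar\beta^{1/2}.$$

The last step uses (3) and $(a+b)^2\le2a^2+2b^2$. We work on this event from now on.

For $t\ge2$, the number $\ell=\log(t/\delta)$ is at least $\frac12+\log(1/\delta)$. Hence $4+8\log(1/\delta)\le8\ell\le32\ell^3$, and so $\bar\beta\le\beta_t$. For $t=1$ we have directly $\|h_0\|_0^2\le R\le\beta_1$. By (5),

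$$|f(v)-\mu_{t-1}(v)|\le\beta_t^{1/2}\sigma_{t-1}(v)\qquad\text{for all }v\in\mathbf V,\ 1\le t\le n.\tag{7}$$

*Regret.* Let $f_{(1)}\ge\dots\ge f_{(n)}\ge0$ be the sorted utilities, and put $w_t=2\beta_t^{1/2}\sigma_{t-1}(v_t)$. In round $t$, at least one of the $t$ best items, say $u$, is still unused. By (7) and (2),

$$f_{(t)}\le f(u)\le U_t(u)\le U_t(v_t)\le f(v_t)+w_t.$$

Since $F(S_B^*)=\sum_{t\le B}f_{(t)}$, it follows that $R_B\le\sum_{t\le B}w_t$ for every $B\le n$.

By concavity, $z\log(1+\hat\sigma^{-2})\le\log(1+\hat\sigma^{-2}z)$ for $z\in[0,1]$. Taking $z=\sigma_{t-1}^2(v_t)\le\kappa(v_t,v_t)\le1$ and using (6) gives $w_t^2\le\frac12C_1\beta_tg_t$. As $\beta_t$ is nondecreasing, Cauchy–Schwarz and (6) yield

$$\sum_{t\le B}w_t\le\Big(\tfrac12C_1B\beta_B\sum_{t\le B}g_t\Big)^{1/2}\le\sqrt{C_1B\beta_BC_{\mathbf K}}.\tag{8}$$

This proves Theorem 1. ∎

**Proof of Theorem 2:**

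The derivations of (7) and (8) did not use rule (2), so they hold for rule (4) as well. On the event (7), every unused item $v$ satisfies

$$\Delta_F(v\mid S_{t-1})\le\Delta_F(v_t\mid S_{t-1})+w_t,$$

and the right side is nonnegative. Fix $B\le n$ and let $d_t=F(S_B^*)-F(S_t)$. Since $F$ is monotone and submodular,

$$d_{t-1}\le\sum_{v\in S_B^*\setminus S_{t-1}}\Delta_F(v\mid S_{t-1})\le B\,(d_{t-1}-d_t+w_t).$$

Hence $d_t\le(1-1/B)d_{t-1}+w_t$. Iterating from $0\le d_0\le F(S_B^*)$ gives $d_B\le F(S_B^*)/e+\sum_{t\le B}w_t$, and (8) completes the proof. ∎
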